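\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Settle}{\textbf{Settle}}
\newcommand{\Raise}{\textbf{Raise}}

\title{Eliminating Bias in Adaptive Data Gathering\\ at the Minimax Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm lets the data decide how large each sample will be, and this typically biases the sample means. Neel and Roth showed that differential privacy can reduce the bias to roughly $T^{-1/2}$ over $T$ rounds while keeping regret nearly optimal. In this paper, we show that the bias can be removed entirely. We give a $K$-armed bandit algorithm with the minimax optimal regret $O(\sqrt{KT})$ under which the ordinary sample mean of every arm, at the end of the experiment, is \emph{exactly} unbiased, for all reward distributions on $[0,1]$. More generally, for every $\eps\le 1$ we determine the minimax regret of unbiased $\eps$-differentially private algorithms: it is $\Theta(\min\{T,\sqrt{KT/\eps}\})$. Our lower bound also shows that no sharper analysis of the earlier private algorithms could have removed their bias.
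\end{abstract}

\section{Introduction}

The records of an adaptive experiment usually outlive the algorithm that produced them. A platform shifts traffic towards the better version of a product, or a trial shifts patients towards the better treatment, and later an analyst averages the outcomes recorded for each option. The analyst may know nothing about how the options were assigned. Because early outcomes influenced how many later ones were collected, these averages are in general biased \cite{NTTZ18,SRR19}.

Neel and Roth \cite{NR18} proposed to address this when the data are gathered, so that the analyst has nothing to correct. Their main theorem says that under an $\eps$-differentially private bandit algorithm, the sample mean of an arm with mean $\mu_i$ has bias at most $(e^\eps-1)\mu_i$. Applied to a private version of UCB, it gives regret $O(\sqrt{KT\log T})$ together with bias $\tilde O(T^{-1/2})$ for fixed $K$. The approach works by making the algorithm insensitive to the rewards. It can certify zero bias only at $\eps=0$, where the algorithm does not learn.

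We show that a much weaker kind of insensitivity suffices. Let $N_i$ be the final number of pulls of arm $i$. If the expectation of $1/N_i$ over the algorithm's own coins does not depend on the rewards, then the sample mean is exactly unbiased. This is one linear constraint per arm, and it leaves room to learn. An arm that looks good can be abandoned with a small probability and pulled far more often otherwise, with no change in the expectation of $1/N_i$. We show how to schedule such lotteries so that they cost only a constant factor in worst-case regret.

\subsection{Our Results}
We make three contributions.
\begin{enumerate}
\item We identify the condition above, which we call \emph{balance}. It makes the entire empirical distribution of each arm unbiased, and it gives the usual $z$-statistic a second moment of exactly one (Theorem~\ref{thm:balance}).
\item For every $\eps\in(0,1]$ we construct a balanced, $\eps$-differentially private algorithm with regret $O(\sqrt{KT/\eps})$ (Theorem~\ref{thm:main}). At $\eps=1$ this gives zero bias and regret $O(\sqrt{KT})$, improving both halves of the guarantee of \cite{NR18} for the final sample means. The regret is optimal up to a constant even among biased algorithms \cite{ACFS02}.
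\item We prove that every $\eps$-differentially private algorithm with bias at most $b$ has regret $\Omega(\min\{K/b,\sqrt{KT/\eps},T\})$ (Theorem~\ref{thm:lower}). Our algorithm is therefore optimal for every $\eps\le1$.
\end{enumerate}
These results concern stochastic bandits with a known horizon. We do not address the contextual bandits or the $p$-value corrections that \cite{NR18} also study.

\subsection{Related Work}
The closest work is \cite{NR18}, from which we take the problem and the privacy model. Two further lines of work bear on it. The first measures the bias of existing algorithms. Nie et al.\ \cite{NTTZ18} prove that it is negative under natural conditions, and Shin, Ramdas and Rinaldo \cite{SRR19,SRR21} give general results on its sign and size. Recently, Wang, Chen and Lu \cite{WCL26} found its leading term for stable index algorithms, and showed that within the UCB family less bias costs more regret. A related literature asks for pull counts that concentrate, which yields asymptotic normality \cite{HSCPK26}. Chen and Lu \cite{CL26} show that such stability is incompatible with minimax optimal regret; see also \cite{WYZ26}. Our result shows that unbiasedness faces no such obstacle. We know of no earlier algorithm with sublinear regret whose sample means are exactly unbiased.

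The second line changes the estimator, using propensity weights, Rao--Blackwellization or other corrections \cite{BT17,DMST18,HHZWA21}. An analyst who knows the design can easily find \emph{some} unbiased estimator, for instance by discarding everything after a non-adaptive first phase. As in \cite{NR18}, our goal is a guarantee for the plain average of all the data.

Several of our tools are borrowed. The exploration schedule is modeled on median elimination \cite{EMM06} and exponential-gap elimination \cite{KKS13}. Privacy comes from adding Laplace noise \cite{DMNS06} to disjoint batches, as in \cite{SS19}, and we round rewards to bits as in \cite{AG12}. Our lotteries resemble the randomized truncation used to debias Monte Carlo estimators \cite{RG15}. The lower bound computes bias by differentiating a likelihood, a classical device in sequential analysis (see, e.g., \cite{CW98}).

\section{Preliminaries}

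\subsection{Stochastic Bandit Problems}
There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $i$ has an unknown reward distribution $P_i$ on $[0,1]$, with mean $\mu_i$, variance $\sigma_i^2$ and gap $\Delta_i=\max_k\mu_k-\mu_i$. In each of the $T$ rounds the algorithm pulls one arm and sees a fresh reward from it. Equivalently, an array $X=(X_{i,n})_{i\in[K],n\in[T]}$ of independent rewards $X_{i,n}\sim P_i$ is drawn in advance, and the $n$th pull of arm $i$ reveals $X_{i,n}$.

We write $N_i$ for the total number of pulls of arm $i$, so $\sum_iN_i=T$. We require $N_i\ge1$, so that the sample mean
\[
\hat Y_i=\frac1{N_i}\sum_{n=1}^{N_i}X_{i,n}
\]
is defined. The \emph{bias} of arm $i$ is $\E[\hat Y_i]-\mu_i$, and the \emph{regret} is $\E[\sum_iN_i\Delta_i]$. For a set $B$ of arms, $\Delta(B)=\sum_{i\in B}\Delta_i$. The notation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.

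\subsection{Differential Privacy}
We use the definition of \cite{NR18}. A \emph{tableau} $D\in[0,1]^{T\times K}$ lists the reward that each arm would give in each round.

\begin{definition}
A bandit algorithm is $\eps$-differentially private if, for all tableaus $D,D'$ that differ in one row and all $z\in[K]^T$, the probability of playing the action sequence $z$ on $D$ is at most $e^\eps$ times the probability of playing it on $D'$.
\end{definition}

\section{Balance Eliminates Bias}

\begin{definition}
An algorithm is \emph{balanced} if there are constants $v_1,\dots,v_K$ such that, for every reward array $X$ and every arm $i$, we have $\E[1/N_i\mid X]=v_i$. The expectation is over the algorithm's internal randomness.
\end{definition}

\begin{theorem}\label{thm:balance}
Under a balanced algorithm, for every arm $i$ and every bounded measurable $g$,
\[
\E\Big[\frac1{N_i}\sum_{n=1}^{N_i}g(X_{i,n})\Big]=\int g\,dP_i .
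\]
In particular $\E[\hat Y_i]=\mu_i$. Moreover,
\[
\E\big[N_i(\hat Y_i-\mu_i)^2\big]=\sigma_i^2
\qquad\text{and}\qquad
\E\big[(\hat Y_i-\mu_i)^2\big]\le v_i\big(1+\ln(2\log_2(2T))\big).
\]
\end{theorem}

\begin{proof}
Let $\mathcal G_n$ be generated by the internal randomness, all rewards of the other arms, and $X_{i,1},\dots,X_{i,n}$. These determine whether arm $i$ is ever pulled an $(n+1)$st time, so $N_i$ is a stopping time for $(\mathcal G_n)$. Let $(M_n)_{n\le T}$ be a mean-zero $(\mathcal G_n)$-martingale that is a function of $X$ alone. Then
\begin{equation}\label{eq:mart}
\E\Big[\frac{M_{N_i}}{N_i}\Big]=\E\Big[\frac{M_T}{N_i}\Big]
=\E\Big[M_T\,\E\Big[\frac1{N_i}\,\Big|\,X\Big]\Big]=v_i\,\E[M_T]=0 .
\end{equation}
The first equality holds because $\E[(M_T-M_n)\one\{N_i=n\}]=0$ for each $n$.

Taking $M_n=\sum_{m\le n}(g(X_{i,m})-\int g\,dP_i)$ in \eqref{eq:mart} gives the first claim. Let $S_n=\sum_{m\le n}(X_{i,m}-\mu_i)$. Taking $M_n=S_n^2-n\sigma_i^2$ gives the second.

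For the third, let $U=\max_{n\le T}S_n^2/n$. Then $(\hat Y_i-\mu_i)^2\le U/N_i$, and $\E[U/N_i]=v_i\E[U]$. Applying Lemma~\ref{lem:hoeffding} of Appendix~\ref{app:ineq} to each block $2^k\le n<2^{k+1}$ gives $\Prb[U>x]\le2\log_2(2T)e^{-x}$. Integrating the minimum of this bound and $1$ completes the proof.
\end{proof}

\subsection{Quotas and Fair Lotteries}
Our algorithm keeps, for each arm, the number $n_i$ of pulls so far and a real \emph{quota} $q_i$. The quota is a commitment that $1/N_i$ will have expectation $1/q_i$. Call the state $(n,q)$ \emph{admissible} if
\[
1\le n_i\le q_i/2\ \text{ and }\ n_i\le\sum_{k\ne i}n_k\ \text{ for all } i,
\qquad\text{and}\qquad \sum_iq_i\le T/2 .
\]
We need two operations. The first meets all the commitments while using exactly $T$ pulls. It directs the spare pulls to a chosen arm $a$ as far as possible.

\begin{lemma}\label{lem:settle}
For every admissible $(n,q)$ and every arm $a$, there is a random integer vector $N\ge n$ with $\sum_iN_i=T$ such that $\E[1/N_i]=1/q_i$ for all $i$ and, for every vector of gaps,
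\begin{equation}\label{eq:settle}
\E\Big[\sum_iN_i\Delta_i\Big]\le2\sum_iq_i\Delta_i+T\Delta_a+\frac T{q_a}\sum_in_i\Delta_i .
\end{equation}
\end{lemma}

\begin{proof}
To \emph{round} $q_i$ means to draw $N_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ with $\E[1/N_i]=1/q_i$. Choose an arm $k\ne a$ with probability proportional to $n_k$, and round $q_i$ for every $i\notin\{a,k\}$. Condition on these choices. Since $\lceil q_i\rceil\le2q_i$, the total $m$ left for $N_a+N_k$ is at least $\lceil q_a\rceil+\lceil q_k\rceil$. Consider three ways to split $m$, and for each let $x=q_a\E[1/N_a]$ and $y=q_k\E[1/N_k]$.
\begin{itemize}
\item[(i)] Set $N_a=n_a$. Then $x=q_a/n_a\ge2$ and $y\le1$.
\item[(ii)] Set $N_k=n_k$. Then $y\ge2$.
\item[(iii)] Round $q_k$. Then $x\le1$ and $y=1$.
\end{itemize}
Some mixture of (i) and (ii) has $y=1$. It gives (ii) weight at most $1/2$, so it has $x\ge1$. Mixing it with (iii) achieves $x=y=1$, as required.

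Because $x=1$, the final mixture gives (i) weight at most $n_a/q_a$. In the other two cases $N_k\le2q_k$. Hence the left side of \eqref{eq:settle} is at most $2\sum_iq_i\Delta_i+T\Delta_a+T(n_a/q_a)\E[\Delta_k]$. Finally, $n_a\E[\Delta_k]\le\sum_in_i\Delta_i$ because $n_a\le\sum_{i\ne a}n_i$.
\end{proof}

The operation $\Settle(q,a)$ draws this vector $N$, pulls each arm $i$ another $N_i-n_i$ times in a fixed order, and halts.

The second operation increases quotas. Given a set $B$ of arms, a target $w$, a probability $\pi\in(0,1)$ and an arm $a$, let $q_i'=\max(q_i,w)$ for $i\in B$ and $q_i'=q_i$ otherwise. Define $\tilde q$ by
\begin{equation}\label{eq:fair}
\frac1{q_i}=\frac{\pi}{\tilde q_i}+\frac{1-\pi}{q_i'} .
\end{equation}
The operation $\Raise(B,w,\pi,a)$ tosses a fresh coin. With probability $\pi$ it calls $\Settle(\tilde q,a)$, which ends the run. Otherwise it replaces $q$ by $q'$.

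Call a raise \emph{legal} if $(n,q)$ is admissible and $n_i/q_i\le\pi/2$ whenever $q'_i>q_i$. By \eqref{eq:fair}, $\tilde q_i=q_i$ if $q_i'=q_i$, and $\pi q_i\le\tilde q_i\le q_i$ always. So in a legal raise $(n,\tilde q)$ is admissible, and Lemma~\ref{lem:settle} applies.

\section{Balance Is Compatible with Optimal Regret}

A rough calculation explains the rate. Suppose that two arms have gap $\Delta$, which is detected after $n\approx\Delta^{-2}$ pulls, when both have quota $q$. Meeting the quota of the worse arm costs $q\Delta$. Raising the quota of the better arm means abandoning it with probability about $n/q$, which costs $T\Delta n/q$. At $q=\sqrt{nT}$ both costs are about $\sqrt T$. The algorithm below arranges this for $K$ arms and all gap scales at once, without losing a factor for the number of scales.

Let $u=\lceil1/\eps\rceil$, and let $J$ be the largest integer with $2^{18}Ku4^J\le T$. If $J<1$, we pull the arms in round-robin order. Otherwise we run Algorithm~\ref{alg:main}, which has the following ingredients.

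\paragraph{Batches.} Batch $s$ of epoch $j$ pulls each arm in a set $B_{j,s}$ exactly $\nu_s=u4^s$ times. For decision making only, each reward $y$ is replaced by an independent Bernoulli$(y)$ bit. The \emph{score} $Y_i^{j,s}$ is the average of arm $i$'s bits in this batch, plus independent Laplace noise of scale $4^{-s}$.

\paragraph{Epochs.} Epoch $j$ looks for an arm $a_j$ whose gap is of order $2^{-j}$. It first screens all arms against the incumbent $a_{j-1}$, using the margins
\[
h_{j,s}=2^{-j+5(j-s)/4}.
\]
The survivors form a set $A_j$, and a tournament among them selects $a_j$. Formally, $A_j=B_{j,j+1}$. If the epoch ends earlier, only the incumbent is left, and we put $B_{j,s}=\{a_{j-1}\}$ for the remaining $s\le j+1$.

\paragraph{Lottery rates.} Let $\lambda=2^{-1/5}$. Set $H_j=K$ for $j\le0$ and $H_j=\lambda H_{j-1}+(1-\lambda)|A_j|$ for $j\ge1$. This tracks the number of competitive arms. For $0\le j\le J+1$ and $s\ge0$, define
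\[
\rho_j=\max\Big\{\sqrt{H_{j-3}/K},\ 2^{-(J-j)/2}\Big\},\qquad p_j=2^{j-J-10}\rho_j,
\]
\[
p_{j,s}=2^{-|s-j|/2}p_j,\qquad w_{j,s}=\nu_s/p_{j,s}.
\]
Note that $p_0$ and $p_1$ are deterministic, and that $p_j\le2^{-10}$ for $j\le J$.

\begin{algorithm}[ht]
\caption{\textbf{Balanced Elimination}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $a_0=1$, $q_1=\max(w_{0,0},\,p_1T)$, and $q_i=w_{0,0}$ for $i\ne1$.
\STATE Run batch $(0,0)$ on $B_{0,0}=[K]$.
\FOR{$j=1,\dots,J$}
\STATE Set $a=a_{j-1}$, $s=0$ and $B_{j,0}=[K]$.
\STATE Draw fresh independent $L_1,\dots,L_K$ with $\Prb[L_i\ge x]=x^{-3}$ for $x\ge1$.
\WHILE{$|B_{j,s}|\ge2$}
\STATE $\Raise(B_{j,s},\,w_{j,s},\,64p_{j,s},\,a)$, then run batch $(j,s)$.\label{line:batch}
\IF{$s\le j$}
\STATE $B_{j,s+1}=\{i\in B_{j,s}: Y_i^{j,s}\ge Y_a^{j,s}-L_ih_{j,s}\}$.
\ELSE
\STATE Shuffle $B_{j,s}$ uniformly and cut it into groups of $8$, adding any remainder to the last group. (If $|B_{j,s}|<8$, use one group.) Let $B_{j,s+1}$ consist of the top scorer of each group.
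\ENDIF
\STATE $s\leftarrow s+1$.
\ENDWHILE
\STATE Let $a_j$ be the remaining arm. $\Raise(\{a_j\},\,p_{j+1}T,\,64p_j,\,a)$.\label{line:promote}
\ENDFOR
\STATE $\Settle(q,a_J)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $T\ge K\ge2$ and $\eps\in(0,1]$, the algorithm above is balanced with $v_i=O(\sqrt{K/T})$, is $\eps$-differentially private, and has regret $O(\sqrt{KT/\eps})$.
\end{theorem}

Setting $\eps=1$ and applying Theorem~\ref{thm:balance} gives our main conclusion.

\begin{corollary}\label{cor:main}
There is a bandit algorithm that, for all reward distributions on $[0,1]$, has regret $O(\sqrt{KT})$ and satisfies, for every arm $i$,
\[
\E[\hat Y_i]=\mu_i,\qquad
\E\big[N_i(\hat Y_i-\mu_i)^2\big]=\sigma_i^2,\qquad
\E\big[(\hat Y_i-\mu_i)^2\big]=O\big(\sqrt{K/T}\,\log\log(4T)\big).
\]
\end{corollary}

\begin{remark}
Regret $O(\sqrt{KT})$ allows only $O(\sqrt{T/K})$ pulls per arm, on average, when $K-1$ arms have constant gaps. The mean squared error above is within a $\log\log T$ factor of that of a non-adaptive sample of this size. The guarantees are unconditional expectations at time $T$. They say nothing about intermediate times, or about bias conditional on the realized counts. We have not optimized the constants, which are large.
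\end{remark}

The lottery coins affect the sets, scores and quotas only by ending the run. We call the run in which no lottery ends it the \emph{exploration path}. It is a function of $X$ and of internal randomness that is independent of the coins used by \Raise\ and \Settle. We first check that the algorithm is well defined.

\begin{lemma}\label{lem:legal}
On every exploration path, every raise is legal and the final state is admissible.
\end{lemma}

\begin{proof}
Batch $(0,0)$ gives $n_i\ge1$. Every batch pulls at least two arms equally often, so $n_i\le\sum_{k\ne i}n_k$.

\emph{Total quota.} For $d\ge0$ (with $d\le j$ in the first formula),
\begin{equation}\label{eq:w}
w_{j,j-d}=\frac{u4^j}{p_j}2^{-3d/2},\qquad w_{j,j+d}=\frac{u4^j}{p_j}2^{5d/2}.
\end{equation}
If batch $(j,j+d)$ is run and $d\ge1$, then
\begin{equation}\label{eq:size}
|B_{j,j+d}|\le8^{1-d}|A_j| .
\end{equation}
Summing over the batches run in epoch $j$, and using $\rho_j\ge2^{-(J-j)/2}$, we get
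\[
\sum_s|B_{j,s}|w_{j,s}\le21\,Ku4^j/p_j\le21\cdot2^{10}Ku4^J\,2^{-(J-j)/2}.
\]
Also $\sum_{j=1}^{J+1}p_j\le5\cdot2^{-10}$. So at all times $\sum_iq_i\le72\cdot2^{10}Ku4^J+5\cdot2^{-10}T\le T/2$.

\emph{Counts against quotas.} Since $H_{j+1}\ge\lambda H_j$, we have
\begin{equation}\label{eq:growth}
p_{j+1}\ge2^{3/4}p_j .
\end{equation}
For $l\le j$ we have $|t-l|\ge|t-j|-(j-l)$, and so \eqref{eq:growth} gives
\begin{equation}\label{eq:old}
w_{l,t}\ge2^{(j-l)/4}w_{j,t}\qquad\text{for all }t\ge0 .
\end{equation}
Fix an arm $i$ at the moment of a call in epoch $j$, counting the final \Settle\ as part of epoch $J$. The ratio $w_{j,t+1}/w_{j,t}$ is always $2^{3/2}$ or $2^{5/2}$, and $q_i\ge w_{0,0}\ge w_{j,0}$. So there is a unique $m\ge1$ with $w_{j,m-1}\le q_i<w_{j,m}$.

Let $c_t$ be the number of batches of size $\nu_t$ in which arm $i$ has been pulled so far. These lie in distinct epochs. If $c_t\ge1$, the earliest lies in an epoch $l\le j-c_t+1$, and $q_i\ge w_{l,t}$. By \eqref{eq:old},
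\[
2^{(c_t-1)/4}w_{j,t}\le q_i<w_{j,m}.
\]
This forces $t<m$ and $c_t\le10(m-t)$. Hence $n_i\le10\nu_m\sum_{d\ge1}d4^{-d}=\frac{40}9\nu_m$. Since $q_i\ge2^{-5/2}w_{j,m}$,
\begin{equation}\label{eq:ratio}
n_i/q_i\le32p_{j,m}\le32p_j\le1/2 .
\end{equation}
This proves admissibility, and legality of the raise in line~\ref{line:promote}.

Suppose the raise in line~\ref{line:batch} strictly increases $q_i$ before batch $(j,s)$. Then $q_i<w_{j,s}$, so $s\ge1$. Arm $i$ took part in batch $(j,s-1)$, so $q_i\ge w_{j,s-1}$. Thus $m=s$, and \eqref{eq:ratio} shows that this raise is legal too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round-robin play is private and balanced, with $v_i\le2K/T$. It is used only when $T<2^{20}Ku$, and then its regret is at most $T\le2^{10}\sqrt{KuT}$. So assume $J\ge1$.

\emph{Balance.} Fix $X$ and the exploration path. We claim that at every point of the path, conditional on the run reaching that point, $\E[1/N_i]$ is the reciprocal of the current quota. This holds at the final \Settle\ by Lemma~\ref{lem:settle}. It passes backwards through each raise by Lemma~\ref{lem:settle} and \eqref{eq:fair}. So $\E[1/N_i\mid X]$ is the reciprocal of the initial quota, which is deterministic. Thus the algorithm is balanced, with $v_i\le1/w_{0,0}=2^{-J-10}/u\lesssim\sqrt{K/T}$.

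\emph{Privacy.} Generate the bit of round $t$ by comparing the reward with a uniform variable attached to that round. Fix all internal randomness except the Laplace noise. The actions are then a function of the sequence of scores, and each batch is determined by the earlier scores. The joint density of the scores is a product of Laplace densities, and each round contributes to at most one factor. Changing one row of the tableau therefore moves the center of at most one factor. If that factor has scale $4^{-s}$, its center moves by at most $1/\nu_s$. So the density changes by a factor of at most $\exp(4^s/\nu_s)=e^{1/u}\le e^\eps$.

\emph{Regret.} This is proved in Appendix~\ref{app:regret}.
\end{proof}

\section{The Cost of Unbiasedness \& the Limits of Privacy}

Our algorithm has regret of order $\sqrt{KT}$ even on easy instances, and its regret grows as $\eps$ shrinks. We now show that both features are necessary.

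\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1]$ and $b\ge0$. Let $\A$ be an $\eps$-differentially private algorithm under which every arm has absolute bias at most $b$ on every Bernoulli instance. Then on some Bernoulli instance with a unique best arm and all other gaps at least $1/4$, the regret of $\A$ is at least
\[
\frac1{576}\min\Big\{\frac Kb,\ \sqrt{\frac{KT}\eps},\ T\Big\},
\]
where $K/0=\infty$. Without any privacy assumption, the same bound holds with $\eps=1$.
\end{theorem}

\begin{proof}
Let $R>0$ be the supremum of the regret over such instances. We may assume $R\le T/64$. Give arm $1$ mean $1/2$ and all other arms mean $1/4$. Some arm $i\ne1$ then has $\E[N_i]\le4R/(K-1)\le8R/K$.

Now let the mean $x$ of arm $i$ vary over $[1/4,3/4]$, and set $F(x)=\E_x[1/N_i]$. A history in which arm $i$ has $S$ successes has probability $x^S(1-x)^{N_i-S}$ times a factor that does not depend on $x$. Differentiating,
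\[
F'(x)=\frac{\E_x[\hat Y_i]-x}{x(1-x)},\qquad\text{so}\qquad F(1/4)-F(3/4)\le3b .
\]
Let $\alpha_n$ and $\beta_n$ be the probabilities that $N_i=n$ at $x=1/4$ and $x=3/4$ respectively. Put $m=32R/K\le T/2$. Markov's inequality gives $\sum_{n\le m}\alpha_n\ge3/4$. At $x=3/4$, every pull of another arm costs at least $1/4$, so $\sum_{n\le T/2}\beta_n\le8R/T\le1/8$. Therefore
\begin{equation}\label{eq:plus}
\sum_n\frac{(\alpha_n-\beta_n)_+}n\ge\frac1{2m}=\frac K{64R}.
\end{equation}

The probability of an action sequence depends on the tableau only through the entries which that sequence reads. Couple the random tableaus of the two instances so that they agree outside column $i$. For a sequence that pulls arm $i$ exactly $n$ times, at most $n$ of the relevant entries differ. Applying privacy $n$ times and summing over such sequences gives $\alpha_n\ge e^{-\eps n}\beta_n$. Hence $(\beta_n-\alpha_n)_+/n\le\eps\beta_n$. This is our only use of privacy, and for $\eps=1$ the last inequality holds trivially. Splitting the sum at $T/2$,
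\begin{equation}\label{eq:minus}
\sum_n\frac{(\beta_n-\alpha_n)_+}n\le\frac{8\eps R}T+\frac2T .
\end{equation}
The left side of \eqref{eq:plus} minus that of \eqref{eq:minus} is $F(1/4)-F(3/4)$. Thus
\[
\frac K{64R}\le3b+\frac{8\eps R}T+\frac2T .
\]
One of the three terms on the right is at least $K/(192R)$, and each case gives the stated bound.
\end{proof}

Combining the case $b=0$ with Theorems~\ref{thm:balance} and~\ref{thm:main} determines the optimal rate.

\begin{corollary}
For $\eps\in(0,1]$, the minimax regret among $\eps$-differentially private algorithms with exactly unbiased sample means is $\Theta(\min\{T,\sqrt{KT/\eps}\})$.
\end{corollary}

\begin{remark}
Suppose $\eps=o(1/\log T)$ and $K\log T=o(T)$. By Theorem~\ref{thm:lower}, every $\eps$-differentially private algorithm with regret $O(\sqrt{KT\log T})$ has worst-case bias $\Omega(\sqrt{K/(T\log T)})$. This covers the parameters used in \cite{NR18}, so their $\tilde O(T^{-1/2})$ bias is not an artifact of the analysis. It also shows that the bound $\tilde O(1/\sqrt{KT})$ stated in their Corollary~1 should read $\tilde O(\sqrt{K/T})$ when $K$ grows: the privacy term in the regret is incurred once per arm.
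\end{remark}

\appendix

\section{Useful Inequalities}\label{app:ineq}

\begin{lemma}[Hoeffding's maximal inequality]\label{lem:hoeffding}
Let $S_n$ be the centered partial sums of independent $[0,1]$-valued random variables. Then $\Prb[\max_{n\le m}|S_n|\ge y]\le2e^{-2y^2/m}$ for all $y>0$.
\end{lemma}

In particular, the centered average of $m$ such variables has $L^k$ norm at most $C_k/\sqrt m$, where $C_k$ depends only on $k$. We also use the standard identity, for $V\sim\mathrm{Binomial}(m,\theta)$ with $\theta>0$,
\begin{equation}\label{eq:binom}
\E\Big[\frac1{1+V}\Big]=\frac{1-(1-\theta)^{m+1}}{(m+1)\theta}\le\frac1{(m+1)\theta}.
\end{equation}

\section{Missing Proofs: The Regret Bound}\label{app:regret}

We first bound the regret by quantities defined on the exploration path. We then analyze one epoch, and finally sum over epochs with a potential function. From here on, the sets $B_{j,s}$, the arms $a_j$ and the rates $p_j$ refer to the exploration path. Let
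\[
Q_j=\sum_sw_{j,s}\,\Delta(B_{j,s}),
\]
where the sum is over the batches run in epoch $j$.

\begin{lemma}\label{lem:reduce}
The regret of Algorithm~\ref{alg:main} is $\displaystyle\lesssim\sum_{j=0}^J\E[Q_j]+T\sum_{j=1}^{J+1}\E[p_j\Delta_{a_{j-1}}]$.
\end{lemma}

\begin{proof}
Fix the exploration path. Exactly one call to \Settle\ occurs, and \eqref{eq:settle} bounds the regret of the whole run given that call. A raise with parameter $\pi$ makes the call with probability at most $\pi$. The parameters in epoch $j$ sum to at most $64\cdot7p_j\le1$. We treat the three terms of \eqref{eq:settle} in turn.

The quotas passed to \Settle\ are at most the final quotas of the path. Each final quota is at most the sum of the arm's initial quota and all its targets. So the first term contributes at most $2\sum_jQ_j+2T\sum_jp_j\Delta_{a_{j-1}}$.

The second term contributes at most $448\,Tp_j\Delta_{a_{j-1}}$ in epoch $j$. At the final \Settle\ it contributes at most $T\Delta_{a_J}\le2^{10}Tp_{J+1}\Delta_{a_J}$.

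For the third term, note that $\nu_s\le p_lw_{l,s}$. So throughout epoch $j$ we have $\sum_in_i\Delta_i\le\sum_{l\le j}p_lQ_l$. The incumbent $a=a_{j-1}$ has $q_a\ge p_jT$ throughout this epoch, and by \eqref{eq:fair},
\[
\frac\pi{\tilde q_a}=\frac\pi{q_a'}+\Big(\frac1{q_a}-\frac1{q_a'}\Big).
\]
The bracket telescopes over the raises of the epoch, so $\sum\pi/\tilde q_a\le2/(p_jT)$. At the final \Settle, $1/q_{a_J}\le1/(p_{J+1}T)$. By \eqref{eq:growth}, the third term therefore contributes at most
\[
\sum_{j=1}^{J+1}\frac2{p_j}\sum_{l=0}^{\min(j,J)}p_lQ_l\lesssim\sum_{l=0}^JQ_l .\qedhere
\]
\end{proof}

\paragraph{A potential.} Let $\psi(x)=\min(x,1/x)^{1/5}$, with $\psi(0)=0$, and let $\phi(x)=1/(1+x^{1/5})$. For every integer $j$, define the deterministic quantities
\[
r_j=|\{i:\Delta_i\le2^{-j}\}|,\qquad
\Psi_j=\sum_i\psi(2^j\Delta_i),\qquad
G_j=\sum_i\phi(2^j\Delta_i).
\]
Thus $G_j$ is a smoothed version of $r_j$, and $\Psi_j$ is a smoothed count of the arms with gap near $2^{-j}$. Directly from the definitions,
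\begin{equation}\label{eq:G}
r_j\ge1,\qquad 1\le G_j\le K,\qquad \lambda G_j\le G_{j+1}\le G_j,\qquad G_j\le r_j+\Psi_j .
\end{equation}
Writing $y=x^{1/5}$, we have
\[
\phi(x)-\phi(2x)=\frac{(2^{1/5}-1)y}{(1+y)(1+2^{1/5}y)}\gtrsim\psi(x).
\]
So $\Psi_j\lesssim G_j-G_{j+1}$, and
\begin{equation}\label{eq:telescope}
\sum_{j\ge0}\frac{\Psi_j}{\sqrt{G_j}}\lesssim\sum_{j\ge0}\big(\sqrt{G_j}-\sqrt{G_{j+1}}\big)\le\sqrt K .
\end{equation}

\paragraph{One epoch.} Every score uses fresh rewards and fresh noise. So the law of the path is unchanged if we draw independent scores $Y_i^{j,s}$ for all triples $(i,j,s)$ in advance. Let $\F_j$ be generated by the scores, multipliers $L_i$ and shuffles of epochs $1,\dots,j$, and let $\F_j$ be trivial for $j\le0$. Then $\rho_j$ and $p_j$ are $\F_{j-3}$-measurable. Below, $\min(1,c/0)$ means $1$.

\begin{lemma}\label{lem:epoch}
For $1\le j\le J$:
\begin{enumerate}
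\item[(a)] $\E[4^j\Delta_{a_j}^2\mid\F_{j-1}]\lesssim1$.
\item[(b)] $\Prb[i\in B_{j,s}\mid\F_{j-2}]\lesssim\min(1,h_{j,s}^2/\Delta_i^2)$ for every arm $i$ and $0\le s\le j+1$.
\item[(c)] $\E[Q_j\mid\F_{j-2}]\lesssim u2^j\Psi_j/p_j$.
\item[(d)] $\E[1/|A_j|]\lesssim1/r_j$, and $\E[2^j\Delta_{a_j}\mid\F_{j-2}]\lesssim\min(1,\Psi_j/G_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a_{j-1}$, $x_i=2^j\Delta_i$ and $e_i^s=Y_i^{j,s}-\mu_i$. By Lemma~\ref{lem:hoeffding} and the scale of the noise, $\|e_i^s\|_k\lesssim2^{-s}$ for all $k\le18$. Put
\[
W_i=\max_{0\le s\le j}|e_i^s|/h_{j,s}.
\]
Since $2^{-s}/h_{j,s}=2^{-(j-s)/4}$ is summable, $\|W_i\|_k\lesssim1$ for $k\le18$. The arm $a$ is $\F_{j-1}$-measurable, so these bounds also hold for $i=a$ conditionally on $\F_{j-1}$.

\medskip\noindent
(a) Condition on $\F_{j-1}$. Fix an optimal arm $*$ and let $z_s=|e_*^s|+|e_a^s|$. If $*$ is screened out at stage $s$, then $\Delta_a<z_s-h_{j,s}$. Since $a$ always belongs to $A_j$,
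\[
\min_{i\in A_j}\Delta_i\le\sum_{s=0}^j(z_s-h_{j,s})_+\le\sum_{s=0}^j\frac{z_s^9}{h_{j,s}^8}.
\]
The $s$th term has $L^2$ norm $\lesssim2^{-s}2^{-2(j-s)}=2^{-j}2^{-(j-s)}$, so the sum has $L^2$ norm $\lesssim2^{-j}$.

At a tournament stage $s>j$, the smallest gap present increases by at most $2\max_i|e_i^s|$, where the maximum is over the group containing a best remaining arm. This group has at most $15$ members and is chosen independently of the stage-$s$ scores. So the increase has $L^2$ norm $\lesssim2^{-s}$. Summing over $s>j$ proves (a).

\medskip\noindent
(b) Let $Z_i=2^j\Delta_a+W_a+W_i+L_i$. We have $\E[L_i^2]=3$, and $L_i$ is independent of $W_a$. Hence $\E[Z_i^2(1+W_a)^3\mid\F_{j-1}]\lesssim1+4^j\Delta_a^2$. By (a) for epoch $j-1$, or by $\Delta_a\le1$ if $j=1$,
\begin{equation}\label{eq:Z}
\E[Z_i^2(1+W_a)^3\mid\F_{j-2}]\lesssim1 .
\end{equation}
If arm $i$ passes screening stage $s\le j$, then, because $h_{j,s}\ge2^{-j}$,
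\begin{equation}\label{eq:pass}
\Delta_i\le\Delta_a+(W_a+W_i+L_i)h_{j,s}\le Z_ih_{j,s}.
\end{equation}
Markov's inequality and $h_{j,s}=2^{5/4}h_{j,s+1}$ now give (b) for the sets $B_{j,1},\dots,B_{j,j+1}$. For $B_{j,0}$ it is trivial, as $h_{j,0}\ge1$.

\medskip\noindent
(c) We first show that a tournament stage does not increase the average gap in expectation. Within a group the scores are independent. Each is a scaled binomial plus Laplace noise, so its law is continuous, depends on the arm only through its mean, and is stochastically increasing in that mean.

Suppose $\mu_i\ge\mu_k$ for two arms of the group. Exchanging their means can only lower the probability that $i$ wins, and it turns that probability into the original probability that $k$ wins. So better arms win at least as often. By Chebyshev's sum inequality, the winner's expected gap is at most the average gap of its group.

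Each group is a uniformly random subset of its size, and all the sizes are determined by $|A_j|$. By induction, conditionally on $\F_{j-1}$ and $A_j$, every tournament set has expected average gap at most $\Delta(A_j)/|A_j|$. In particular,
\begin{equation}\label{eq:avg}
\E[\Delta_{a_j}\mid\F_{j-1},A_j]\le\Delta(A_j)/|A_j| .
\end{equation}
By \eqref{eq:w}, \eqref{eq:size} and (b), the tournament batches contribute to $\E[Q_j\mid\F_{j-2}]$ at most
\[
\frac{u4^j}{p_j}\sum_{d\ge1}2^{5d/2}8^{1-d}\,\E[\Delta(A_j)\mid\F_{j-2}]
\lesssim\frac{u2^j}{p_j}\sum_ix_i\min(1,x_i^{-2})\le\frac{u2^j}{p_j}\Psi_j .
\]
By \eqref{eq:w} and (b), the screening batches contribute
\[
\lesssim\frac{u2^j}{p_j}\sum_ix_i\sum_{d\ge0}2^{-3d/2}\min(1,2^{5d/2}x_i^{-2}).
\]
The inner sum is $O(1)$ if $x_i\le1$. If $x_i>1$, splitting it at $2^d=x_i^{4/5}$ shows that it is $O(x_i^{-6/5})$. In both cases $x_i$ times the inner sum is $\lesssim\psi(x_i)$, which proves (c).

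\medskip\noindent
(d) Fix an arm $i$. Condition on $\F_{j-1}$ and on the epoch-$j$ scores and multipliers of $a$ and $i$. This determines whether $i\in A_j$.

An arm $k\notin\{a,i\}$ with $\Delta_k\le2^{-j}$ passes every screening stage if $L_k\ge1+W_k+W_a$. These events are conditionally independent over $k$. By Jensen's inequality each has conditional probability at least
\[
(1+\E[W_k]+W_a)^{-3}\ge\theta:=c\,(1+W_a)^{-3},
\]
for an absolute constant $c\in(0,1]$. There are at least $m=(r_j-2)_+$ such arms, and $m+1\ge r_j/2$. Since also $a\in A_j$, inequality \eqref{eq:binom} bounds the conditional expectation of $1/|A_j|$ by $2/(r_j\theta)$. Averaging gives the first claim.

If $i\in A_j$, then $x_i\le Z_i$ by \eqref{eq:pass} with $s=j$. As $Z_i\ge1$, this gives $\one\{i\in A_j\}\le Z_i^2\min(1,x_i^{-2})$. So by \eqref{eq:Z},
\[
\E\Big[\frac{\one\{i\in A_j\}}{|A_j|}\,\Big|\,\F_{j-2}\Big]
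\lesssim\frac{\E[\one\{i\in A_j\}(1+W_a)^3\mid\F_{j-2}]}{r_j}
\lesssim\frac{\min(1,x_i^{-2})}{r_j}.
\]
Multiply by $x_i$, sum over $i$ and apply \eqref{eq:avg}. This yields $\E[2^j\Delta_{a_j}\mid\F_{j-2}]\lesssim\Psi_j/r_j$. The same expectation is $\lesssim1$ by (a). Finally, \eqref{eq:G} gives $\min(1,\Psi_j/r_j)\le2\Psi_j/(r_j+\Psi_j)\le2\Psi_j/G_j$.
\end{proof}

The next lemma shows that the observable quantity $H_j$ tracks the potential.

\begin{lemma}\label{lem:H}
For every integer $j\le J$, we have $\E[H_j]\lesssim G_j$ and $\E[1/H_j]\lesssim1/G_j$.
\end{lemma}

\begin{proof}
Put $A_l=[K]$ for $l\le0$, and note that $r_l=K$ for such $l$. Then $H_j=\sum_{d\ge0}\omega_d|A_{j-d}|$, where $\omega_d=(1-\lambda)\lambda^d$. Let $x_i=2^j\Delta_i$. By Lemma~\ref{lem:epoch}(b), $\Prb[i\in A_{j-d}]\lesssim\min(1,4^dx_i^{-2})$, and this is trivial when $j-d\le0$. Splitting the sum over $d$ at $2^d=x_i$,
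\[
\E[H_j]\lesssim\sum_i\sum_{d\ge0}2^{-d/5}\min(1,4^dx_i^{-2})\lesssim\sum_i\min(1,x_i^{-1/5})\le2G_j .
\]
Next let $\bar H=\sum_d\omega_dr_{j-d}$. Arm $i$ is counted in $r_{j-d}$ exactly when $2^d\ge x_i$, so $\bar H\ge\lambda\sum_i\min(1,x_i^{-1/5})\ge\lambda G_j$. By Cauchy--Schwarz,
\[
\frac{\bar H^2}{H_j}\le\sum_{d\ge0}\omega_d\frac{r_{j-d}^2}{|A_{j-d}|}.
\]
The right side has expectation $\lesssim\bar H$ by Lemma~\ref{lem:epoch}(d). Hence $\E[1/H_j]\lesssim1/\bar H\lesssim1/G_j$.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:main}]
Lemma~\ref{lem:H}, Jensen's inequality and \eqref{eq:G} give
\[
\E[1/\rho_j]\lesssim\sqrt{K/G_j},\qquad
\E[\rho_j]\lesssim\sqrt{G_{j-1}/K}+2^{-(J-j)/2}.
\]
We bound the two sums in Lemma~\ref{lem:reduce}. First, $Q_0\le Kw_{0,0}=2^{10}uK2^J$. By Lemma~\ref{lem:epoch}(c) and \eqref{eq:telescope},
\[
\sum_{j=1}^J\E[Q_j]\lesssim u2^J\sum_{j=1}^J\Psi_j\,\E[1/\rho_j]
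\lesssim u2^J\sqrt K\sum_{j=1}^J\frac{\Psi_j}{\sqrt{G_j}}\lesssim uK2^J .
\]
Second, $p_1\Delta_{a_0}\le2^{-J}$. For $j\ge2$, the factor $\rho_j$ is $\F_{j-3}$-measurable, so Lemma~\ref{lem:epoch}(d) for epoch $j-1$ gives
\[
\E[p_j\Delta_{a_{j-1}}]\lesssim2^{-J}\,\E[\rho_j]\min\Big(1,\frac{\Psi_{j-1}}{G_{j-1}}\Big)
\lesssim2^{-J}\Big(\frac{\Psi_{j-1}}{\sqrt{KG_{j-1}}}+2^{-(J-j)/2}\Big).
\]
By \eqref{eq:telescope}, the sum of these terms over $2\le j\le J+1$ is $\lesssim2^{-J}$.

The regret is therefore $\lesssim uK2^J+T2^{-J}$. Since $2^J=\Theta(\sqrt{T/(uK)})$ and $u\le2/\eps$, this is $O(\sqrt{KT/\eps})$.
\end{proof}

\end{document}
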